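\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sgn}{Sgn}
\newcommand{\one}{\mathbf 1}

\begin{document}
\begin{frontmatter}

\title{Nonsingular fixed-time average consensus on undirected graphs: spectral time bounds with bounded effort}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study fixed-time average consensus of $n$ single integrators on a fixed, connected, undirected graph. Chen, Wang and Wang obtained fixed-time convergence from the first zero of an oscillation, but their network protocols are singular, and we show that their average consensus theorem fails on long paths. We prove that a nonsingular adaptive sign protocol, which uses only relative measurements, reaches the exact average within an absolute constant times the sum of the natural periods of the network. The leakage of the gains must be zero or a small fraction of the lowest natural frequency. With unit weights and a fixed adaptation rate the time is $O(n\log n)$, whereas every fixed memoryless monotone edge protocol needs $\Omega(n^2)$ on a path. With zero initial gains, the edge flows are bounded by a constant times the initial disagreement. If neighbours exchange one extra signal, the time drops to $O(\log n/\sqrt{\mu_2})$ for unit weights, where $\mu_2$ is the algebraic connectivity. On each such graph this is within $O(\log n)$ of the best worst-case time of a centralized controller with the same flow bound. General weights, lower bounds and disturbances are also treated.
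\end{abstract}

\begin{keyword}
Multi-agent system \sep fixed-time consensus \sep average consensus \sep adaptive gain \sep Laplacian spectrum
\end{keyword}
\end{frontmatter}

\section{Introduction}
Load balancing, sensor fusion and vehicle coordination all ask a group of agents to agree on an average while each agent interacts with its neighbours only. A protocol for this task is judged by how long it takes and by how much control it spends.

For the linear protocol of \citet{OM}, agreement is asymptotic, at a rate given by the algebraic connectivity. Memory improves this rate. For example, \citet{Ol} reaches a given accuracy in a number of steps linear in the number $n$ of agents, provided that $n$ is known up to a constant factor. Exact agreement in finite time is obtained from fractional powers \citep{WX} or sign feedback \citep{CLX}, but the time then grows with the initial disagreement.

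Fixed-time protocols remove this dependence. Following \citet{Po}, most time-invariant designs apply a superlinear function to each relative state \citep{PPS,ZT,AL}. Their large initial inputs are a recognized drawback \citep{ZS}. The adaptive protocols of \citet{ZKH} have a time estimate free of global information, but it concerns a residual set and not exact consensus. Prescribed-time protocols \citep{WSHK} use a common clock and a gain that diverges at the deadline. For a single plant, \citet{PK} avoid superlinear growth by scaling the feedback with the norm of the initial state, which in a network is a global quantity.

\citet{CWW} introduced another mechanism. The gain integrates the error, the two form an oscillator, and the error vanishes within half a period, whatever its amplitude. On a network, however, their protocols divide by relative states or by sums of them. They are undefined where a denominator vanishes, and their smooth regularizations cannot reach consensus in finite time. Moreover, their average consensus results (Theorems 4 and 5 there) fail even on trajectories that meet no singularity, as Example~\ref{ex:source} shows.

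Here the scalar oscillator of \citet{CWW} is placed on every edge, so that no division occurs. Without leakage, this is the adaptive coupling of \citet[Proposition~1]{RR}, who proved asymptotic consensus for it in a perturbed setting. What is new is that it converges in a fixed time, and how short that time is. The closed loop no longer reduces to one oscillator, so a different proof is needed. For a fixed, connected, undirected graph we obtain the following.
\begin{itemize}
\item The protocol has unique solutions and reaches a prescribed weighted average by the time $135\sum_{k\ge2}1/\omega_k$, where $\omega_k$ are the natural frequencies of the network, if the leakage is at most $\omega_2/40$. It needs no communication, and with zero leakage it needs no global information (Theorem~\ref{th:main}).
\item For unit weights and a fixed adaptation rate, this time is $O(n\log n)$. Every fixed memoryless monotone edge protocol, including the edge protocols of \citet{PPS}, \citet{ZT} and \citet{AL}, needs $\Omega(n^2)$ on a path (Theorem~\ref{th:lower}).
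\item With one exchanged signal and zero leakage, the product of time and effort is within a logarithmic factor of the centralized optimum on every graph (Theorems~\ref{th:fast} and~\ref{th:lower}). Both time bounds are attained up to constants on a family of weighted paths (Example~\ref{ex:sharp}).
\item The first protocol forgets unknown disturbances after a fixed time. For disturbances with a known bound, an added sliding term preserves both the time and the average (Theorem~\ref{th:dist}).
\end{itemize}

\textbf{Notations:} The graph $\mathscr G$ has nodes $1,\dots,n$, $n\ge2$, neighbour sets $N_i$ and edge weights $a_e=a_{ij}=a_{ji}>0$. It is connected throughout. Agent $i$ has a weight $p_i>0$. Put $P=\sum_ip_i$, $d_i=\sum_{j\in N_i}a_{ij}$ and $\kappa=\min_ea_e$. \emph{Unit weights} means $a_e=p_i=1$. For $e=\{i,j\}$ with $i<j$, let $(\nabla y)_e=y_j-y_i$. Node vectors and edge vectors carry the inner products
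\[
\langle x,y\rangle=\sum_ip_ix_iy_i,\qquad (f,h)=\sum_ea_ef_eh_e ,
\]
and $\|\cdot\|$ denotes either norm. Absolute values of edge vectors are taken entrywise. The Laplacian $(\mathcal Ly)_i=p_i^{-1}\sum_{j\in N_i}a_{ij}(y_i-y_j)$ satisfies $\langle y,\mathcal Ly\rangle=\|\nabla y\|^2$. Its eigenvalues are $0=\mu_1<\mu_2\le\dots\le\mu_n$, with orthonormal eigenvectors $\phi_k$. For an adaptation rate $\rho>0$, the natural frequencies are $\omega_k=\sqrt{\rho\mu_k}$.

\section{Problem Formulation}
The agents obey
\begin{equation}\label{sys}
\dot x_i=u_i,\qquad x_i\in\mathbb R,\quad i=1,\dots,n.
\end{equation}
Vector states can be handled coordinate by coordinate. Like the average consensus protocols of \citet{CWW}, our inputs are generated by edge flows:
\begin{equation}\label{flow}
p_iu_i=\sum_{j\in N_i}a_{ij}f_{ij},\qquad f_{ij}=-f_{ji}.
\end{equation}
With $f_e=f_{ij}$ for $i<j$, this is equivalent to
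\begin{equation}\label{weak}
\langle\dot x,y\rangle=-(f,\nabla y)\quad\text{for all }y\in\mathbb R^n .
\end{equation}
Taking $y=\one$ shows that $x^*=P^{-1}\sum_ip_ix_i$ is constant. We write
\[
\delta=x-x^*\one,\qquad R=\|\delta\|,\qquad z=\nabla x=\nabla\delta .
\]

\begin{definition}
A protocol achieves \emph{average consensus by time $T$} if $x(t)=x^*\one$ for all $t\ge T$ and all $x(0)$. It has \emph{effort at most $b$} if $\|f(t)\|\le bR(0)$ for all $x(0)$ and almost all $t$.
\end{definition}

By \eqref{weak}, effort at most $b$ implies $\|u(t)\|\le b\sqrt{\mu_n}R(0)$. Speeding a protocol up by rescaling time leaves the product $bT$ unchanged.

Let $\Sgn(r)=\{\sgn r\}$ for $r\ne0$ and $\Sgn(0)=[-1,1]$. A solution of a discontinuous closed loop is a locally absolutely continuous function that satisfies it almost everywhere with $\Sgn$ in place of $\sgn$, the two ends of an edge taking opposite values. This includes all Filippov solutions. We use the standard fact that an upper semicontinuous differential inclusion with nonempty compact convex values and linear growth has solutions on $[0,\infty)$ \citep[\S7]{Fi}.

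\begin{lemma}\label{lem}
For $2\le k\le n$ we have $\mu_k\ge\kappa(k-1)^2/(2p_{\max}n^2)$. Hence
\[
\sum_{k=2}^n\mu_k^{-1/2}\le n(1+\ln n)\sqrt{2p_{\max}/\kappa}.
\]
\end{lemma}
\begin{proof}
A depth-first traversal of a spanning tree is a walk $i_1,\dots,i_{2n-1}$ that visits all nodes and uses each tree edge twice. The linear map $y\mapsto\tilde y$, $\tilde y_l=y_{i_l}$, is injective, and
\[
\|y\|^2\le p_{\max}\sum_l\tilde y_l^2,\qquad \|\nabla y\|^2\ge\frac\kappa2\sum_l(\tilde y_{l+1}-\tilde y_l)^2 .
\]
By the Courant--Fischer theorem, $\mu_k$ is at least $\kappa/(2p_{\max})$ times the $k$th eigenvalue of the path on $2n-1$ nodes. That eigenvalue is $4\sin^2\frac{(k-1)\pi}{2(2n-1)}\ge(k-1)^2/n^2$.
\end{proof}

\section{A spectral strategy for fixed-time convergence}
In this section $x$ is any trajectory of \eqref{sys}--\eqref{flow} with
\begin{equation}\label{sign}
f_e\in g_e\Sgn(z_e),
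\end{equation}
where the gains $g_e(t)\ge0$ are continuous. By \eqref{weak},
\begin{equation}\label{diss}
\frac{d}{dt}R^2=-2Q,\qquad Q:=(g,|z|)\ge0 ,
\end{equation}
so $R$ is nonincreasing. We say that $H(K)$ holds on an interval $I$ if
\[
g_e(t)+\rho\int_t^s|z_e(r)|\,dr\le Kg_e(s)\quad\text{for all $e$ and all $t\le s$ in $I$.}
\]
Under $H(K)$, for almost every $r\le s$ in $I$,
\[
|\langle\dot\delta(r),\delta(s)\rangle|=|(f(r),z(s))|\le(g(r),|z(s)|)\le KQ(s).
\]
Integration over $r\in[t,s]$ gives
\begin{equation}\label{key}
\big|\langle\delta(t),\delta(s)\rangle-R(s)^2\big|\le K(s-t)Q(s),\qquad t\le s\text{ in }I .
\end{equation}
Thus the present dissipation controls the component of every past state along the present one. Both theorems of this section rest on this inequality.

\begin{theorem}\label{th:decay}
Let $H(K)$ hold on $I=[\alpha,\alpha+\tau]$, with $\tau>0$ and $1\le K\le2$. Then $y=\tau^{-1}\int_I\delta\,dt$ satisfies
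\begin{equation}\label{mean}
\|y\|\ge R(\alpha+\tau),\qquad \rho\tau^2\|\nabla y\|^2\le K\big(R(\alpha)^2-R(\alpha+\tau)^2\big).
\end{equation}
Consequently $R(\alpha+\tau)^2\le R(\alpha)^2/(1+\omega_2^2\tau^2/K)$. In particular, $R(\alpha+\tau)\le R(\alpha)/3$ if $\tau=4/\omega_2$.
\end{theorem}
\begin{proof}
Take $\alpha=0$. By \eqref{key}, \eqref{diss} and an integration by parts,
\begin{align*}
\tau^2\|y\|^2&=2\int_0^\tau\!\!\int_0^s\langle\delta(t),\delta(s)\rangle\,dt\,ds\ge\int_0^\tau\big(2sR(s)^2-Ks^2Q(s)\big)ds\\
&=\frac K2\tau^2R(\tau)^2+(2-K)\int_0^\tau sR(s)^2ds\ge\tau^2R(\tau)^2 .
\end{align*}
Next, $H(K)$ gives $\rho\int_0^s|z_e|\,dt\le Kg_e(s)$. Therefore
\begin{align*}
\rho\tau^2\|\nabla y\|^2&\le\rho\sum_ea_e\Big(\int_0^\tau|z_e|\,dt\Big)^2\\
&=2\int_0^\tau\sum_ea_e|z_e(s)|\,\rho\int_0^s|z_e(t)|\,dt\,ds\le2K\int_0^\tau Q\,ds ,
\end{align*}
and \eqref{diss} yields the second inequality in \eqref{mean}. The remaining claims follow because $y\perp\one$, so that $\|\nabla y\|^2\ge\mu_2\|y\|^2$.
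\end{proof}

Theorem~\ref{th:decay} gives exponential decay. To obtain termination, we show that the disagreement must move to almost orthogonal directions as it decays. Only $n-1$ directions are available.

\begin{theorem}\label{th:sum}
Suppose that the gains in \eqref{sign} are locally absolutely continuous and satisfy
\begin{equation}\label{ineq}
\dot g_e\ge-\lambda g_e+\rho|z_e|,\qquad 0\le\lambda\le\omega_2/40 .
\end{equation}
Then $\delta(t)=0$ for all $t\ge T_1$, where
\begin{equation}\label{T1}
T_1:=135\sum_{k=2}^n\frac1{\omega_k}.
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{ineq}, $H(e^{\lambda\tau})$ holds on every interval of length $\tau$. Since $e^{1/10}<9/8$, $H((9/8)^m)$ holds on every interval of length at most $4m/\omega_2$. Assume $R(0)>0$.

\emph{Step 1: epochs.} Let $t_k$ be the first time at which $R$ equals $R_k:=3^{-k}R(0)$. Put $I_k=[t_k,t_{k+1}]$ and $\tau_k=t_{k+1}-t_k$. Theorem~\ref{th:decay} gives $0<\tau_k\le4/\omega_2$. Let $y_k$ be the mean of $\delta$ over $I_k$, and let $v_k=y_k/\|y_k\|$. From \eqref{mean} with $K=9/8$ and $R_k^2-R_{k+1}^2=8R_{k+1}^2$,
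\[
\|y_k\|\ge R_{k+1},\qquad \sqrt\rho\,\|\nabla v_k\|\le3/\tau_k .
\]
The numbers $\langle v_k,\phi_l\rangle^2$, $l\ge2$, sum to one. Jensen's inequality for $r\mapsto r^{-1/2}$ gives
\begin{equation}\label{jensen}
\tau_k\le3\Big(\sum_{l\ge2}\omega_l^2\langle v_k,\phi_l\rangle^2\Big)^{-1/2}\le3\sum_{l\ge2}\frac{\langle v_k,\phi_l\rangle^2}{\omega_l}.
\end{equation}

\emph{Step 2: removing short epochs.} Fix $N\ge1$. Let $\mathcal K$ consist of those $k\in\{0,\dots,N-1\}$ for which $(4/3)^k\tau_k\ge(4/3)^j\tau_j$ for all $j<k$. It contains $0$. If $k$ is the largest element of $\mathcal K$ not exceeding an index $l<N$, then $k$ maximizes $(4/3)^j\tau_j$ over $j\le l$, so $\tau_l\le(3/4)^{l-k}\tau_k$. Summing over $l$,
\begin{equation}\label{record}
t_N\le4\sum_{k\in\mathcal K}\tau_k .
\end{equation}

\emph{Step 3: almost orthogonality.} Let $k\in\mathcal K$ and $j=k-m\ge0$ with $m\ge1$. The definition of $\mathcal K$ gives
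\[
\frac{t_{k+1}-t_j}{\tau_k}\le\sum_{l=0}^m(4/3)^l=3\big((4/3)^{m+1}-1\big).
\]
Apply \eqref{key} on $[t_j,t_{k+1}]$ with $K=(9/8)^{m+1}$, and average over $t\in I_j$ and $s\in I_k$. Since $R^2\le9R_{k+1}^2$ on $I_k$ and $\int_{I_k}Q\,ds=4R_{k+1}^2$,
\[
\frac{|\langle y_j,y_k\rangle|}{R_{k+1}^2}\le9+12\,(9/8)^{m+1}\big((4/3)^{m+1}-1\big)\le18\,(3/2)^m .
\]
Also $\|y_j\|\,\|y_k\|\ge3^mR_{k+1}^2$. Hence
\[
|\langle v_j,v_k\rangle|\le\min\{1,\,18\cdot2^{-m}\}.
\]

\emph{Step 4: summing over the spectrum.} By Step 3, the absolute row sums of the Gram matrix of $(v_k)_{k\in\mathcal K}$ are at most $1+2(4+18/16)=45/4$. So is its largest eigenvalue, and thus $\sum_{k\in\mathcal K}\langle v_k,\phi_l\rangle^2\le45/4$ for each $l$. Together with \eqref{jensen} and \eqref{record}, this gives
\[
t_N\le4\cdot3\cdot\frac{45}4\sum_{l\ge2}\frac1{\omega_l}=T_1 .
\]
Therefore $R(T_1)\le3^{-N}R(0)$ for every $N$. Since $R$ is nonincreasing, it vanishes on $[T_1,\infty)$.
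\end{proof}

\section{Fixed-time average consensus protocol}
Consider the protocol
\begin{equation}\label{pro1}
\left\{\begin{aligned}
u_i&=p_i^{-1}\sum\nolimits_{j\in N_i}a_{ij}\theta_{ij}\sgn(x_j-x_i),\\
\dot\theta_{ij}&=-\lambda\theta_{ij}+\rho|x_j-x_i|,
\end{aligned}\right.
\end{equation}
with $\theta_{ij}(0)=\theta_{ji}(0)\ge0$, adaptation rate $\rho>0$ and leakage $\lambda\ge0$. Both ends of an edge compute the same gain from their own measurements, so no message is sent.

\begin{theorem}\label{th:main}
On a connected undirected graph, system \eqref{sys} with protocol \eqref{pro1} has the following properties.
\begin{enumerate}
\item[(i)] There is a unique solution on $[0,\infty)$, and $\|\theta\|^2+\rho R^2$ is nonincreasing. If $\theta(0)=0$, the effort is at most $\sqrt\rho$.
\item[(ii)] If $\lambda\le\omega_2/40$, then for all initial gains average consensus is achieved by time
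\[
T_1=135\sum_{k=2}^n\frac1{\sqrt{\rho\mu_k}}\le191\,n(1+\ln n)\sqrt{\frac{p_{\max}}{\rho\kappa}} .
\]
\item[(iii)] If $\lambda\ge2\omega_2$, some solution never reaches consensus.
\item[(iv)] If $\lambda=0$, then for every spanning tree $\mathcal T$ average consensus is also achieved by time
\[
\frac\pi2\sum_{e\in\mathcal T}\sqrt{\frac{m_e}{\rho a_e}},\qquad m_e=\frac{P_e(P-P_e)}P ,
\]
where $P_e$ is the total weight of one component of $\mathcal T-e$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The existence result of Section 2 applies, and the gains stay nonnegative. Let $(x,\theta)$ and $(x',\theta')$ be two solutions. Since $f_ez_e=\theta_e|z_e|$ and $f_ez_e'\le\theta_e|z_e'|$, and likewise with the roles exchanged,
\[
(f-f',z-z')\ge(\theta-\theta',|z|-|z'|).
\]
This is the usual monotonicity of saddle-point dynamics. For $S^2=\|x-x'\|^2+\rho^{-1}\|\theta-\theta'\|^2$ it gives
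\begin{equation}\label{contr}
\frac12\frac{d}{dt}S^2=-(f-f',z-z')+(\theta-\theta',|z|-|z'|)-\frac\lambda\rho\|\theta-\theta'\|^2\le0 .
\end{equation}
Uniqueness follows. The choice $(x',\theta')=(x^*\one,0)$ shows that $\|\theta\|^2+\rho R^2$ is nonincreasing, and $\|f\|\le\|\theta\|$ gives the effort bound.

(ii) Apply Theorem~\ref{th:sum} with $g=\theta$, and then Lemma~\ref{lem}.

(iii) Let $\dot Y=-\mu_2h$ and $\dot h=-\lambda h+\rho Y$, with $Y(0)=1$ and $h(0)=0$. Then $x=Y\phi_2$, $\theta=h|\nabla\phi_2|$ is a solution as long as $Y>0$. Here $\ddot Y+\lambda\dot Y+\omega_2^2Y=0$ and $\dot Y(0)=0$, so $Y$ stays positive when $\lambda\ge2\omega_2$.

(iv) Suppose that $R>0$ on $[0,T]$. Fix an edge $e$ and put $h=\sqrt{a_e/\rho}\,\theta_e$. Then $\dot h=\sqrt{\rho a_e}\,|z_e|$ and $h\dot h\le Q=-R\dot R$. Hence
\[
\frac{d}{dt}\arctan\frac hR=\frac{R\dot h-h\dot R}{R^2+h^2}\ge\frac{\dot h}R,\qquad\text{so}\qquad\int_0^T\frac{|z_e|}R\,dt\le\frac\pi{2\sqrt{\rho a_e}} .
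\]
Up to a multiple of $\one$, $x$ is the sum over $e\in\mathcal T$ of $\pm z_e$ times the indicator of a component of $\mathcal T-e$. The projection of that indicator onto $\one^\perp$ has norm $\sqrt{m_e}$. Thus $1\le\sum_{e\in\mathcal T}\sqrt{m_e}\,|z_e|/R$, and integration over $[0,T]$ gives the bound.
\end{proof}

\begin{remark}
Theorem~\ref{th:main} is our replacement for Theorems 4 and 5 of \citet{CWW}.
\begin{itemize}
\item For $\lambda=0$, any $\rho>0$ works on every connected graph. A positive $\lambda$ makes the gains decay after consensus, which is their device against chattering. By (iii), the admissible range of $\lambda$ in (ii) is optimal up to a constant.
\item Their node gains can be kept. If $g_{ij}=\theta_i+\theta_j$ and $\dot\theta_i=-\lambda\theta_i+\rho\sum_ja_{ij}|x_j-x_i|$ with $\theta_i(0)\ge0$, then Theorem~\ref{th:sum} applies with $2\kappa\rho$ in place of $\rho$.
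\item The constant $135$ is not optimized, and (iv) is better on small networks. It is exact for two agents with zero initial gain. On their six-agent test network, with $p_i=1$, it gives less than $8/\sqrt\rho$.
\end{itemize}
\end{remark}

\section{Fixed-time average consensus protocol with one exchanged signal}
The protocol of \citet{CWW} for the average lets neighbours exchange one auxiliary signal. With the same allowance, the sum in \eqref{T1} can be replaced by its largest term times a logarithm. The agents average a local measure $w_i$ of the initial disagreement and use it as a lower bound for the gains. This is a distributed form of the scaling by the initial state in \citet{PK}.

With the local constants $c_{ij}=\min\{p_i/d_i,\,p_j/d_j\}^{1/2}$, let
\begin{equation}\label{pro2}
\left\{\begin{aligned}
u_i&=p_i^{-1}\sum\nolimits_{j\in N_i}a_{ij}(\theta_{ij}+\gamma_{ij})\sgn(x_j-x_i),&\dot\theta_{ij}&=\rho|x_j-x_i|,\\
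\dot w_i&=p_i^{-1}\sum\nolimits_{j\in N_i}a_{ij}\vartheta_{ij}\sgn(w_j-w_i),&\dot\vartheta_{ij}&=\rho|w_j-w_i|,\\
\gamma_{ij}&=\sqrt\rho\,c_{ij}\min\{|w_i|,|w_j|\},
\end{aligned}\right.
\end{equation}
where $\theta(0)=\vartheta(0)=0$ and
\[
w_i(0)=\frac12\Big(p_i^{-1}\sum_{j\in N_i}a_{ij}c_{ij}^2\big(x_j(0)-x_i(0)\big)^2\Big)^{1/2}.
\]

\begin{theorem}\label{th:fast}
Put $\nu=P/p_{\min}$ and $\chi=\mu_n/\mu_2$. On a connected undirected graph and for any $\rho>0$, protocol \eqref{pro2} has a unique solution, has effort at most $2\sqrt\rho$, and achieves average consensus by time
\[
T_2=\frac{17+4\log_3(\nu^2\chi)}{\sqrt{\rho\mu_2}} .
\]
For unit weights, $T_2\le20(1+\log_3n)/\sqrt{\rho\mu_2}$.
\end{theorem}
\begin{proof}
The pair $(w,\vartheta)$ follows \eqref{pro1} with $\lambda=0$. It is therefore unique, its weighted mean $\bar w$ is constant, and $\|w\|$ is nonincreasing. So $\gamma$ is a given continuous function, and the proof of existence and uniqueness in Theorem~\ref{th:main} applies to $(x,\theta)$ with the gains $g=\theta+\gamma$.

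\emph{Step 1: effort.} The choice of $c_{ij}$ gives
\begin{equation}\label{cij}
\sum_{e=\{i,j\}}a_ec_e^2(y_i^2+y_j^2)\le\|y\|^2,\qquad c_e^2\ge1/\mu_n .
\end{equation}
The second inequality holds because $d_i/p_i$ is the Rayleigh quotient of a coordinate vector. Since $\|w(0)\|^2=\frac12\sum_ea_ec_e^2z_e(0)^2$, it follows that
\begin{equation}\label{seed}
R(0)/\sqrt{2\chi}\le\|w(0)\|\le R(0).
\end{equation}
By \eqref{cij}, $\|\gamma\|\le\sqrt\rho\,\|w\|\le\sqrt\rho\,R(0)$. The derivative of $\|\theta\|^2+\rho R^2$ is $-2\rho(\gamma,|z|)\le0$, so $\|\theta\|\le\sqrt\rho\,R(0)$ as well.

\emph{Step 2: spreading the lower bound.} As $w_i(0)\ge0$,
\begin{equation}\label{wbar}
\|w(0)\|\le P\bar w/\sqrt{p_{\min}} .
\end{equation}
Let $t'=(4/\omega_2)\lceil\log_3(3\nu)\rceil$. For $t\ge t'$, Theorem~\ref{th:decay} applied to $w$ gives
\[
|w_i(t)-\bar w|\le\frac{\|w(t)-\bar w\one\|}{\sqrt{p_{\min}}}\le\frac{\|w(0)\|}{3\nu\sqrt{p_{\min}}}\le\frac{\bar w}3 .
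\]
Hence $\gamma_e(t)\le2\gamma_e(s)$ for all $t,s\ge t'$, and $g$ satisfies $H(2)$ on $[t',\infty)$. Theorem~\ref{th:decay} applied to $x$ now gives
\[
R(t'')\le\frac{R(0)}{3\nu\chi},\qquad t''=t'+\frac4{\omega_2}\lceil\log_3(3\nu\chi)\rceil .
\]

\emph{Step 3: termination.} For $t\ge t'$, \eqref{cij}--\eqref{wbar} give
\[
\gamma_e\ge\frac23\sqrt{\frac\rho{\mu_n}}\,\bar w\ge\frac23\sqrt{\frac\rho{\mu_n}}\;\frac{\sqrt{p_{\min}}\,R(0)}{P\sqrt{2\chi}} .
\]
From $|z_e|\le\sqrt{2/p_{\min}}\,R$ and $\|z\|^2\ge\mu_2R^2$ we get $\sum_ea_e|z_e|\ge\mu_2\sqrt{p_{\min}/2}\,R$. Therefore, while $R>0$,
\[
-\dot R=\frac QR\ge\frac{(\gamma,|z|)}R\ge\frac{\omega_2R(0)}{3\nu\chi} .
\]
So $R$ vanishes by time $t''+1/\omega_2\le T_2$. For unit weights, $\nu=n$ and $\mu_n\le n$, and Lemma~\ref{lem} gives $\nu^2\chi\le2n^5$.
\end{proof}

\section{Fixed-time consensus under disturbances}
Now let
\begin{equation}\label{sysd}
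\dot x_i=u_i+\Delta_i(t),
\end{equation}
with locally integrable $\Delta_i$. If a bound $|\Delta_i|\le\bar\Delta$ is known, we use an integral sliding mode \citep{US}, as \citet{CWW} do, but start on the sliding manifold:
\begin{equation}\label{pro3}
u_i=u_i^0-\bar\Delta\sgn(s_i),\qquad s_i=x_i-x_i(0)-\int_0^tu_i^0\,dr .
\end{equation}
Here $u^0$ is the input generated by \eqref{pro1} or \eqref{pro2}.

\begin{theorem}\label{th:dist}
Consider \eqref{sysd} on a connected undirected graph.
\begin{enumerate}
\item[(i)] Under protocol \eqref{pro1} with $\lambda\le\omega_2/40$, and with no knowledge of $\Delta$,
\[
\min_{c\in\mathbb R}\|x(t)-c\one\|\le\int_{t-T_1}^t\|\Delta(r)\|\,dr\qquad\text{for all }t\ge T_1 .
\]
\item[(ii)] If $|\Delta_i|\le\bar\Delta$ for all $i$, then under \eqref{pro3} the trajectory is the undisturbed one. Hence the consensus times of Theorems~\ref{th:main} and~\ref{th:fast} remain valid, and the consensus value is the initial weighted average.
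\end{enumerate}
\end{theorem}
\begin{proof}
(i) Solutions exist, as one sees in the variable $x-\int_0^t\Delta\,dr$. Let $(x',\theta')$ be the undisturbed solution that equals $(x,\theta)$ at time $t-T_1$. The right side of \eqref{contr} acquires the term $\langle\Delta,x-x'\rangle\le\|\Delta\|S$, so $S(t)\le\int_{t-T_1}^t\|\Delta\|\,dr$. Theorem~\ref{th:main}(ii) holds for all initial gains, so $x'(t)$ is a multiple of $\one$.

(ii) We have $\dot s_i\in\Delta_i-\bar\Delta\Sgn(s_i)$, so $s_i\dot s_i\le0$. Since $s_i(0)=0$, it follows that $s_i\equiv0$, that is, $\dot x=u^0$. Conversely, the undisturbed trajectory is a solution because $\Delta_i\in\bar\Delta\Sgn(0)$.
\end{proof}

\section{Lower bounds on the consensus time}
We compare the two protocols with three classes of controllers. The first consists of all flow controls \eqref{flow}, centralized or not.

The second consists of the \emph{memoryless monotone edge protocols} $f_e=\psi(z_e)$, where $\psi:\mathbb R\to\mathbb R$ is odd and nondecreasing. At a jump of $\psi$, $f_e$ may take any value between the one-sided limits.

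In the third class, agent $i$ has a locally absolutely continuous controller state $\xi_i$ in a finite-dimensional normed space. The protocol has \emph{linear growth with rate $\Lambda$} if
\[
|u_i|,\ |\dot\xi_i|\le\Lambda\max_{j\in N_i}\max\{|\xi_i|,|\xi_j|,|x_j-x_i|\},\qquad|\xi_i(0)|\le\max_{j\in N_i}|x_j(0)-x_i(0)| .
\]
Protocol \eqref{pro1} with $\theta(0)=0$ and protocol \eqref{pro2} belong to this class, with $\Lambda=\lambda+2\sqrt\rho\max\{1,\max_id_i/p_i\}$. To see this, let $\xi_i$ list $\theta_{ij}/\sqrt\rho$ and, for \eqref{pro2}, also $\vartheta_{ij}/\sqrt\rho$ and $w_i$, with the maximum norm.

\begin{theorem}\label{th:lower}
Suppose that a controller brings \eqref{sys} to consensus by time $T$ from every $x(0)$.
\begin{enumerate}
\item[(i)] If it is a flow control with effort at most $b$, then $bT\ge1/\sqrt{\mu_2}$. A centralized controller attains equality.
\item[(ii)] If it is a memoryless monotone edge protocol on the path with unit weights, then $\psi(1^+)\,T\ge(n^2-1)/8$.
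\item[(iii)] If it has linear growth with rate $\Lambda$, and $\mathscr G$ has diameter $D$ in hops, then $T\ge\lfloor(D-1)/2\rfloor/(16\Lambda)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Start from $x(0)=\phi_2$. By \eqref{weak}, $\langle x,\phi_2\rangle$ changes at a rate of at most $b\sqrt{\mu_2}$, and it must go from $1$ to $0$. For equality, take the constant flow $f=T^{-1}\nabla y$, where $y\perp\one$ and $\mathcal Ly=\delta(0)$, and switch it off at time $T$.

(ii) Start from $x_i(0)=i$. Let $z_k=x_{k+1}-x_k$, let $f_k$ be the flow on that edge, and put $f_0=f_n=0$. Then $\dot z_k=f_{k-1}-2f_k+f_{k+1}$. The function $\sum_k\max\{z_k-1,0\}$ has derivative $\sum_{k:z_k>1}\dot z_k$ almost everywhere. A maximal block $k,\dots,l$ of indices with $z>1$ contributes $(f_{k-1}-f_k)+(f_{l+1}-f_l)$. This is nonpositive, since the flows are at least $\psi(1^+)$ in the block and at most $\psi(1^+)$ next to it. So $z_k\le1$ and $f_k\le\psi(1^+)$ throughout. For $k=\lfloor n/2\rfloor$, the sum $x_1+\dots+x_k$ has derivative $f_k$ and must increase by $k(n-k)/2\ge(n^2-1)/8$.

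(iii) We use a propagation estimate of the type of \citet{LR}. Let $r=\lfloor(D-1)/2\rfloor$, and assume $r\ge1$. The balls of radius $r$ around two nodes at distance $D$ are disjoint. Let $x(0)$ be the indicator of one of them. One of the two centres, say $o$, satisfies $|x_o(T)-x_o(0)|\ge1/2$.

Let $W_l$ be the maximum of $|x_i-x_i(0)|$ and $|\xi_i|$ over the ball of radius $l$ around $o$. Gronwall's inequality gives $|x_i|,|\xi_i|\le e^{2\Lambda t}$ for all $i$. Hence $|u_i|\le2\Lambda e^{2\Lambda t}$ and $W_r(t)\le e^{2\Lambda t}$. Since $x(0)$ is constant on the ball of radius $r$, we have $W_l(t)\le2\Lambda\int_0^tW_{l+1}\,ds$ for $l<r$. Therefore
\[
1/2\le W_0(T)\le e^{2\Lambda T}(2\Lambda T)^r/r! .
\]
If $2\Lambda T\le r/8$, the right side is at most $(e^{9/8}/8)^r<1/2$, a contradiction.
\end{proof}

\begin{remark}
These bounds locate our results as follows.
\begin{itemize}
\item By (i), the product $bT$ for protocol \eqref{pro2} exceeds the centralized optimum by a factor of at most $34+8\log_3(\nu^2\chi)$. On unit-weight paths, where $\mu_2\le\pi^2/n^2$, protocol \eqref{pro1} with $\lambda=0$ and $\theta(0)=0$ is already within a factor $O(\log n)$.
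\item By (ii), a fixed $\psi$ needs quadratic time. Raising its gain with $n$ shortens the time, but no memoryless time-invariant flow protocol combines finite-time consensus with finite effort. Indeed, restarting the trajectory would give $\|f\|\le bR$, and hence $\dot R\ge-b\sqrt{\mu_n}R$.
\item By (iii), a time independent of the graph, as stated for a singular protocol in Theorem 3 of \citet{CWW}, is impossible under linear growth with a fixed rate.
\end{itemize}
\end{remark}

\section{Illustrative examples}
The examples are analytic, because they concern large $n$.

\begin{example}\label{ex:source}
Theorem 4 of \citet{CWW} asserts fixed-time average consensus, whenever $\rho>n\lambda^2/(8\kappa^2)$, for
\[
u_i=\sum_{j\in N_i}a_{ij}\frac{\theta_i+\theta_j}{x_j-x_i},\qquad\dot\theta_i=-\lambda\theta_i+\rho\sum_{j\in N_i}a_{ij}(x_j-x_i)^2,\qquad\theta_i(0)=0 .
\]
Take a path and put $\zeta_k=\sin(k\pi/n)$. We choose weights $a_k=a_{k,k+1}\in[1,3]$, with $a_0=a_n=0$, such that
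\[
a_k(2a_k+q_k)=18,\qquad q_k=\frac{a_{k-1}\zeta_{k-1}^2+a_{k+1}\zeta_{k+1}^2}{\zeta_k^2},\qquad1\le k<n .
\]
They exist by Brouwer's theorem. Indeed, $\zeta_{k-1}+\zeta_{k+1}\le2\zeta_k$ gives $0\le q_k\le12$ on $[1,3]^{n-1}$, so the positive root of $a(2a+q_k)=18$ lies in $[1,3]$.

Let $\sigma=\sin(\pi/(2n))$ and $v_i=-\cos((i-\frac12)\pi/n)/(2\sigma)$. Then $v_{k+1}-v_k=\zeta_k$ and $\zeta_i-\zeta_{i-1}=-4\sigma^2v_i$. Put
\[
x=\sqrt Y\,v,\qquad\theta_i=h\,(a_{i-1}\zeta_{i-1}^2+a_i\zeta_i^2).
\]
Then $a_k(\theta_k+\theta_{k+1})/(x_{k+1}-x_k)=18h\zeta_k/\sqrt Y$. So this is a solution if $\dot Y=-144\sigma^2h$ and $\dot h=-\lambda h+\rho Y$, with $Y(0)=1$ and $h(0)=0$. Equivalently,
\[
\ddot Y+\lambda\dot Y+144\rho\sigma^2Y=0,\qquad Y(0)=1,\quad\dot Y(0)=0 .
\]
The values $\lambda=1$ and $\rho=n/4$ satisfy their condition. For $n\ge356$, however, $144\rho\sigma^2\le9\pi^2/n<1/4$. Thus $Y$ stays positive and consensus is never reached. The same solution, with $p_i=1/n$, $\rho=1/4$ and $\theta$ divided by $n$, contradicts their Theorem 5. The faulty step is the bound on $\kappa(x_k-x_r)^2$ by the sum over edges, which omits the distance between $k$ and $r$.
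\end{example}

\begin{example}\label{ex:sharp}
Take the path with $p_k=4^k$ and $a_{k,k+1}=4^k$, and let $\lambda=0$. For every $y$,
\[
2^k|y_k-y_n|\le\sum_{j=k}^{n-1}2^{k-j}\cdot2^j|y_{j+1}-y_j| .
\]
Young's convolution inequality gives $\|y-y_n\one\|\le2\|\nabla y\|$, so $\mu_2\ge1/4$. Also $\mu_n\le2\max_id_i/p_i\le5/2$ and $\nu\le4^n$. Hence $T_1$ and $T_2$ are both $O(n/\sqrt\rho)$. By Theorem~\ref{th:lower}(iii), both protocols need at least $\lfloor(n-2)/2\rfloor/(40\sqrt\rho)$. So on this family both bounds are sharp up to absolute constants.

The logarithm in Theorem~\ref{th:fast} is also needed for unit weights. There are arbitrarily large cubic graphs with $\mu_2$ bounded away from zero \citep{HLW}. Their diameter is at least of order $\log n$, so every protocol of linear growth with a fixed rate needs time $\Omega(\log n)$ on them.
\end{example}

\begin{example}
The prescribed-time protocol of \citet{WSHK} has the form $f=(k+c/(T-t))z$, with $k\ge0$ and $c>0$. From $x(0)=\phi_l$ it gives
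\[
\|f(t)\|=\sqrt{\mu_l}\,\Big(k+\frac c{T-t}\Big)e^{-k\mu_lt}\Big(1-\frac tT\Big)^{c\mu_l}.
\]
Finite effort requires $c\mu_2\ge1$, by the case $l=2$. The case $l=n$ at $t=0$ then gives $bT\ge\sqrt{\mu_n}/\mu_2$. On unit-weight paths this is at least $n^2/\pi^2$, however $k$, $c$ and $T$ are tuned. With zero leakage and zero initial gains, both \eqref{pro1} and \eqref{pro2} have $bT=O(n\log n)$.
\end{example}

\section{Conclusions}
On a fixed, connected, undirected graph, the oscillator mechanism of \citet{CWW} gives exact fixed-time average consensus without a singular input, provided that the leakage is small. With relative measurements alone, the time is at most a constant times the sum of the natural periods. With one exchanged signal and zero leakage, it is within a logarithmic factor of the centralized optimum at equal effort. Two questions remain open:
\begin{itemize}
\item whether the worst-case time of \eqref{pro1} over unit-weight graphs, with $\lambda=0$ and $\rho$ fixed, is of order $n$, since our results place it between $n$ and $n\log n$;
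\item whether comparable bounds hold on directed or switching graphs.
\end{itemize}

\begin{thebibliography}{99}
\bibitem[Aldana-L\'opez et al.(2019)]{AL} Aldana-L\'opez, R., G\'omez-Guti\'errez, D., Defoort, M., S\'anchez-Torres, J.D., Mu\~noz-V\'azquez, A.J., 2019. A class of robust consensus algorithms with predefined-time convergence under switching topologies. Int. J. Robust Nonlinear Control. arXiv:1812.07545.
\bibitem[Chen et al.(2011)]{CLX} Chen, G., Lewis, F.L., Xie, L., 2011. Finite-time distributed consensus via binary control protocols. Automatica 47, 1962--1968.
\bibitem[Chen et al.(2021)]{CWW} Chen, Y., Wang, F., Wang, B., 2021. A novel class of fixed-time consensus protocols for multi-agent systems with simple dynamics. arXiv:2109.15094.
\bibitem[Filippov(1988)]{Fi} Filippov, A.F., 1988. Differential Equations with Discontinuous Righthand Sides. Kluwer.
\bibitem[Hoory et al.(2006)]{HLW} Hoory, S., Linial, N., Wigderson, A., 2006. Expander graphs and their applications. Bull. Amer. Math. Soc. 43, 439--561.
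\bibitem[Lieb and Robinson(1972)]{LR} Lieb, E.H., Robinson, D.W., 1972. The finite group velocity of quantum spin systems. Commun. Math. Phys. 28, 251--257.
\bibitem[Olfati-Saber and Murray(2004)]{OM} Olfati-Saber, R., Murray, R.M., 2004. Consensus problems in networks of agents with switching topology and time-delays. IEEE Trans. Autom. Control 49, 1520--1533.
\bibitem[Olshevsky(2014)]{Ol} Olshevsky, A., 2014. Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control. arXiv:1411.4186.
\bibitem[Parsegov et al.(2013)]{PPS} Parsegov, S.E., Polyakov, A.E., Shcherbakov, P.S., 2013. Fixed-time consensus algorithm for multi-agent systems with integrator dynamics. Proc. IFAC NecSys.
\bibitem[Polyakov(2012)]{Po} Polyakov, A., 2012. Nonlinear feedback design for fixed-time stabilization of linear control systems. IEEE Trans. Autom. Control 57, 2106--2110.
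\bibitem[Polyakov and Krstic(2023)]{PK} Polyakov, A., Krstic, M., 2023. Fixed-time stabilization with a prescribed constant settling time by static feedback for delay-free and input delay systems. arXiv:2307.01621.
\bibitem[Rahili and Ren(2015)]{RR} Rahili, S., Ren, W., 2015. Distributed convex optimization for continuous-time dynamics with time-varying cost functions. arXiv:1507.04878.
\bibitem[Utkin and Shi(1996)]{US} Utkin, V., Shi, J., 1996. Integral sliding mode in systems operating under uncertainty conditions. Proc. 35th IEEE Conf. Decision and Control.
\bibitem[Wang and Xiao(2010)]{WX} Wang, L., Xiao, F., 2010. Finite-time consensus problems for networks of dynamic agents. IEEE Trans. Autom. Control 55, 950--955.
\bibitem[Wang et al.(2019)]{WSHK} Wang, Y., Song, Y., Hill, D.J., Krstic, M., 2019. Prescribed-time consensus and containment control of networked multiagent systems. IEEE Trans. Cybern. 49, 1138--1147.
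\bibitem[Zuo and Tie(2014)]{ZT} Zuo, Z., Tie, L., 2014. A new class of finite-time nonlinear consensus protocols for multi-agent systems. Int. J. Control 87, 363--370.
\bibitem[Zuo et al.(2023)]{ZKH} Zuo, Z., Ke, R., Han, Q.-L., 2023. Fully distributed adaptive practical fixed-time consensus protocols for multi-agent systems. Automatica 157, 111248.
\bibitem[Zuo et al.(2026)]{ZS} Zuo, Z., Tang, J., Ke, R., Ning, B., Han, Q.-L., 2026. Fixed-time consensus control of general dynamical multiagent systems: methodologies and applications. Survey article, IEEE.
\end{thebibliography}

\end{document}
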